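# Near-Optimal Latent Pools for GANs with Frobenius-Bounded ReLU Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ji, Zhou and Liang showed that a generative adversarial network (GAN) trained on $n$ real samples and a fixed pool of $m$ i.i.d. latent samples has estimation error $O(n^{-1/2}+m^{-1/2})$. The latent distribution is known, so the pool could be designed instead. We determine how much design can gain for bias-free ReLU networks of fixed depth, unrestricted width and bounded Frobenius norms, in a fixed latent dimension $k+1\ge4$. For every latent distribution with a finite first moment, some pool integrates all networks with $L$ hidden layers with error $m^{-1/2-\gamma_L}$, up to logarithmic factors. Here $\gamma_1=\frac3{2k}$ is the classical exponent of zonoid approximation, $\gamma_2=\frac6{k(k+3)}$, and $\gamma_L=\frac{24}{k(k^2+3k+12)}$ for all $L\ge3$. No pool has a better exponent when the direction of the latent vector has a nonsingular law. Under the same condition, these exponents give the estimation error of GAN training, in the worst case over targets and minimizers, if the generator has at least two hidden layers or both networks have exactly one.**

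***Index Terms*—GAN training, estimation error, latent samples, quasi-Monte Carlo, lower bounds**

## I. Introduction

Generative adversarial networks (GANs) [1] fit a generator $g$ so that $g(Z)$, for a latent vector $Z\sim p_z$, resembles a target distribution $p_x$. Resemblance can be measured by the neural net distance [2],
$$d_{\mathcal F}(p,p')=\sup_{f\in\mathcal F}\,[p(f)-p'(f)],$$
where $\mathcal F$ is the discriminator class and $p(f)=\int f\,dp$. Ji, Zhou and Liang [3] studied the case where both distributions are replaced by finite samples:
$$\text{(GAN training):}\qquad\min_{g\in\mathcal G}\ d_{\mathcal F}(\widehat p_x,g_\#\nu),\qquad\nu=\frac1m\sum_{i=1}^m\delta_{z_i}.\tag{1}$$
Here $\widehat p_x$ is the empirical distribution of $n$ real samples and $g_\#\nu$ is the image of $\nu$ under $g$. We call $\nu$ a *latent pool*. The estimation error of a solution $\widehat g$ is
$$\mathrm{Err}(\widehat g)=d_{\mathcal F}(p_x,\widehat g_\#p_z)-\inf_{g\in\mathcal G}d_{\mathcal F}(p_x,g_\#p_z).$$

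For i.i.d. pools and Frobenius-bounded ReLU networks, [3] proves a width-independent bound of order $n^{-1/2}+m^{-1/2}$. The second term comes from the composition of the two networks, and [3] concludes from its coefficient that the generator needs more samples than the discriminator. However, the minimax lower bound in [3] concerns only $n$. Unlike the real samples, the pool is under the learner's control. This raises three questions.

Q1: How far can the best pool improve on $m^{-1/2}$?

Q2: How does the answer depend on depth, and on composing the generator with the discriminator?

Q3: Does the limit apply to the trained generator, or only to a proof by uniform convergence?

### A. Our Contributions

We consider bias-free ReLU networks of fixed depth, unrestricted width and bounded Frobenius norms. The latent dimension $q=k+1\ge4$ is fixed, and $\mathbb E\|Z\|<\infty$. Define
$$\gamma_1=\frac3{2k},\qquad\gamma_2=\frac6{k(k+3)},\qquad\gamma_L=\frac{24}{k(k^2+3k+12)}\quad(L\ge3).$$

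We first show that every latent distribution has a pool that integrates all networks with $L$ hidden layers with error $m^{-1/2-\gamma_L}$, up to logarithms. This extends Matoušek's theorem on zonoids from one hidden layer to any fixed number.

We then prove a lower bound with the same exponent for every pool, provided that the law of $Z/\|Z\|$ is not singular. The best gain in the exponent over i.i.d. sampling is thus of order $1/q$, $1/q^2$ and $1/q^3$ for one, two and three hidden layers. Further layers do not change it.

Finally, we transfer the lower bound to GAN training. Suppose that the generator has at least two hidden layers, or that both networks have exactly one. For every pool, there is a target with zero approximation error such that, with constant probability, an exact minimizer of (1) has error matching our upper bound up to logarithms.

### B. Related Work

**Estimation error of GANs:** The bounds in [3] rest on the Rademacher complexity estimate of [4], which was refined in [5]. These works treat i.i.d. samples.

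**Designed latent samples:** Niu, Meier and Briol [6] obtained quasi-Monte Carlo rates close to $m^{-1}$ for sufficiently regular generators, under discrepancies such as MMD. Sobol points were used for GAN training in [7], and [8] observed that the benefit of quasi-random inputs to neural generators declines with the dimension. Our lower bounds cover all such point sets.

**One hidden layer:** The case $L=1$ is essentially the approximation of zonoids by zonotopes. The exponent $\frac12+\frac3{2k}$ is due to Bourgain, Lindenstrauss and Milman [9] for the lower bound and to Matoušek [10] for the upper bound. Siegel [11] removed the last logarithms, and Bach [12] applied this theory to neural networks. We claim nothing new for $L=1$. We follow [10], [11] in repeatedly shrinking the support of a measure, but their partitions control crossings by hyperplanes, which does not suffice for deeper networks.

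**Deep norm-bounded classes:** The $L^2$ metric entropy of the shallow class is determined in [13], and Nakhleh and Nowak [14] ask how it changes with depth. The closest work to our lower bound is that of Maiale [15], who uses a second hidden layer to multiply ridge functions by varying amplitudes. His embedding theorem, for row-sum norms, implies through the usual bump argument that the gain is at most $\frac{5k+4}{k(4k+2)}$. This is still of order $1/q$. We also use a layer to multiply, but with products of random oscillating functions.

**Techniques:** We use Maurey's sampling method [16], with variance reduction in the spirit of [17] and layerwise random encoding in the spirit of [18]. We also use polytope approximation [19], the reweighting method of Chazelle and Welzl [20] with scale-dependent rates as in [21], and the classical fooling-function argument [22].

### C. Scope of the Pool Model

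The points $z_i$ may be arbitrary vectors. All networks are positively homogeneous, so giving $z_i$ a weight $a_i\ge0$ is the same as using $ma_iz_i$ with weight $1/m$. Pools therefore include weighted and stratified designs. Taking $p_z$ to be an empirical distribution covers the compression of a source dataset in the domain translation problems that motivate [3].

## II. Integration Error of Latent Pools

### A. Problem Formulation

Let $\sigma(t)=\max(t,0)$, applied entrywise. A *feature map* of depth $L$ is given by
$$h_0(z)=z,\qquad h_\ell=\sigma(A_\ell h_{\ell-1}),\qquad\|A_\ell\|_F\le1\quad(1\le\ell\le L),$$
with arbitrary finite widths. Put $E(h)=\{\langle w,h\rangle:\|w\|\le1\}$, and let $\mathcal N_L$ be the union of $E(h)$ over all feature maps of depth $L$ on $\mathbb R^q$. Other norm bounds only rescale this class. The integration error of a pool is
$$D_L(\nu)=\sup_{f\in\mathcal N_L}|\nu(f)-p_z(f)|.$$

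For $L=1,2$, define $\alpha_L$ by $1/\alpha_L=\frac12+\gamma_L$. Since $k\ge3$, direct calculation gives
$$1\le\alpha_1<\alpha_2\le\min\{2,k/2\},\qquad\gamma_{L+1}=\frac{2-\alpha_L}k\quad(L=1,2).\tag{2}$$

### B. Upper Bound

We use the following covering estimate as a tool. For a homogeneous function, $\|f\|_\infty$ denotes the maximum of $|f|$ on the unit sphere $\mathbb S$.

**Proposition 1.** *Let $q\ge4$, $L\ge1$ and $0<\delta\le\frac12$. Then $\mathcal N_L$ contains a $\delta$-net in $\|\cdot\|_\infty$ whose log-cardinality is at most $C\delta^{-\alpha_{\min(L,2)}}\log^C(2/\delta)$, where $C=C(q,L)$.*

*Proof.* See Appendix A. □

**Theorem 1.** *Let $q\ge4$, $L\ge1$ and $\mathbb E\|Z\|<\infty$. For every $m\ge2$, there is a pool of $m$ points with*
$$D_L(\nu)\le C\,\mathbb E\|Z\|\;m^{-1/2-\gamma_L}\log^C(2m),$$
*where $C=C(q,L)$. Its points are nonnegative multiples of points in the support of $p_z$.*

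*Proof.* See Appendix B. □

No regularity of $p_z$ is needed. The proof finds many small groups of points on which networks are nearly affine on average, and then removes one point from each group.

### C. Lower Bound

A distribution on finitely many rays can be integrated exactly, so a lower bound needs an assumption.

**Assumption 1.** *$\mathbb E\|Z\|<\infty$, and the law of $Z/\|Z\|$ on $\{Z\ne0\}$ has a nonzero absolutely continuous part with respect to surface measure.*

This holds for the standard Gaussian and for uniform distributions on a cube, ball or sphere.

**Theorem 2.** *Let $q\ge4$ and $L\ge1$, and let Assumption 1 hold. There is $c=c(q,L,p_z)>0$ such that every pool of $m$ points satisfies*
$$D_L(\nu)\ge c\,m^{-1/2-\gamma_L}.$$

*Proof.* See Appendix C. □

## III. Estimation Error of GAN Training

### A. Upper Bound

As in [3], the generator has $s$ weight layers and the discriminator has $d\ge2$:
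$$g(z)=V_s\sigma(\cdots\sigma(V_1z)),\qquad f(x)=w_d^\top\sigma(W_{d-1}\cdots\sigma(W_1x)).$$
Each layer has Frobenius norm at most one, and the hidden widths are unrestricted. Since $\|W_1V_s\|_F\le1$, we have $f\circ g\in\mathcal N_{s+d-2}$.

**Corollary 1.** *Let $q\ge4$ and $\mathbb E\|Z\|<\infty$, and use the pool of Theorem 1 with $L=s+d-2$. For every target supported in the unit ball, with probability at least $1-\delta$, every $\widehat g$ within $\eta\ge0$ of the infimum in (1) satisfies*
$$\mathrm{Err}(\widehat g)\le\eta+C\frac{\sqrt d+\sqrt{\log(1/\delta)}}{\sqrt n}+C\,\mathbb E\|Z\|\,m^{-1/2-\gamma_L}\log^C(2m).$$

*Proof.* The training and population objectives differ by at most $d_{\mathcal F}(p_x,\widehat p_x)+D_L(\nu)$, uniformly in $g$. The first term is at most $C(\sqrt d+\sqrt{\log(1/\delta)})/\sqrt n$ with probability at least $1-\delta$, by [3, Appendix A]. Theorem 1 bounds the second. □

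### B. Lower Bound

A network that is integrated badly need not solve (1). The next theorem shows that exact solutions can be just as bad.

**Theorem 3.** *Let $q\ge4$, $s,d\ge2$ and $n\ge100$, and let Assumption 1 hold. In any data dimension, for every pool of $m$ points, there is a target supported in the unit ball with $\inf_gd_{\mathcal F}(p_x,g_\#p_z)=0$ and the following property. With probability at least $3/4$, some $\widehat g\in\mathcal G$ has zero loss in (1) and*
$$\mathrm{Err}(\widehat g)\ge c\,\big(n^{-1/2}+m^{-1/2-\gamma_s}\big),$$
*where $c=c(q,s,p_z)>0$.*

*Proof.* See Appendix D. □

Theorem 3 limits guarantees that cover every minimizer, as those of [3] do. It does not say that every minimizer is bad.

### C. Number of Latent Samples

If $s\ge3$ or $s=d=2$, then $\gamma_s=\gamma_{s+d-2}$, so the two bounds have the same exponents.

**Corollary 2.** *Let $q\ge4$, let Assumption 1 hold, and suppose that $s\ge3$ or $s=d=2$. Consider pools such that, for every target in the unit ball, all minimizers have error $O(n^{-1/2})$ with probability at least $1/2$. Up to logarithmic factors, the smallest size of such a pool is $n^{1/(1+2\gamma_s)}$.*

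*Proof.* Combine Corollary 1 and Theorem 3. □

Thus, for fixed norms and latent dimension, $o(n)$ designed latent samples suffice. The saving is very small unless $q$ is small, as Table I shows.

TABLE I. Largest gain in the exponent over i.i.d. latent samples

| $q$ | Integrating one hidden layer | GAN, $s=d=2$ | GAN, $s\ge3$ |
|---|---|---|---|
| 4 | $1/2$ | $1/3$ | $4/15$ |
| 10 | $1/6$ | $1/18$ | $1/45$ |
| 100 | $1.5\times10^{-2}$ | $5.9\times10^{-4}$ | $2.4\times10^{-5}$ |

The interplay between the two networks appears in the exponent itself. For $s=2,3$, the outputs of the generator can be integrated with gain $\gamma_{s-1}$. A single ReLU in the discriminator lowers the gain to $\gamma_s$, which is about $q/4$ times smaller for large $q$.

## IV. Conclusion

For Frobenius-bounded ReLU networks of fixed depth and $q\ge4$, we determined the best integration rate of a latent pool under Assumption 1, up to logarithms. We showed that it governs the worst-case estimation error when $s\ge3$ or $s=d=2$. We have not determined the estimation error for the remaining pairs $(s,d)$, and our construction of good pools is not computationally efficient.

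## Appendix A: Proof of Proposition 1

Constants $c,C>0$ may change from line to line. They depend on $q$ and the depth, and in Appendices C and D also on $p_z$.

### A. Preliminaries

Let $h=\sigma(Ah')$ be a feature map. For each nonzero row $A_i$, put $\mu_i=\|A_i\|^2$ and $\phi_i=\langle A_i,h'\rangle/\|A_i\|\in E(h')$. Adding an index with $\phi_i=0$ if necessary, assume $\sum_i\mu_i=1$. Each $\Phi\in E(h)$ has the form
$$\Phi=\sum_i\mu_iy_i\,\sigma(\phi_i),\qquad\sum_i\mu_iy_i^2\le1.\tag{3}$$
In particular, it is an absolutely convex combination of the $\sigma(\phi_i)$.

Every network in $\mathcal N_L$ is 1-Lipschitz. It is also a difference of two 1-Lipschitz sublinear functions, by induction from (3) and $\sigma(P-P')=\max(P,P')-P'$. Hence each *increment* $\Delta=\sigma(\phi)-\sigma(\phi')$ between two networks can be written as $P-P'$ with $P,P'$ sublinear and $U_\Delta:=P+P'$ 4-Lipschitz.

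Given $\tau\in(0,1]$, we write
$$t_j=2^{-j},\qquad a_j=\min(t_j,\sqrt\tau),\qquad b_j=\min(t_j,\tau).$$
Considering $t_j\le\tau$ and $t_j>\tau$ separately gives
$$a_jb_j\le\min(t_j^2,\tau^{3/2}),\qquad a_jb_jt_j^{-\alpha}\le\tau^{2-\alpha}\quad(1\le\alpha\le2).\tag{4}$$

**Lemma 1** (Bronshtein and Ivanov [19])**.** *For $0<\eta\le1$, every nonempty compact convex subset of the unit ball of $\mathbb R^{k+1}$ is within Hausdorff distance $\eta$ of a polytope with at most $C\eta^{-k/2}$ vertices.*

**Lemma 2.** *Let $N\ge1$ and $\tau=N^{-2/k}$. There is a family of at most $\exp(CN\log(2N))$ operators*
$$If(z)=\sum_{u\in X}\theta_u(z)f(u),$$
*each with $X\subset\mathbb S$, $|X|\le CN$, $\theta_u\ge0$ and $\sum_u\theta_u(z)u=z$, with the following property. For every 4-Lipschitz sublinear $U$, some member satisfies $IU-U\le C\tau$ and $\sum_u\theta_u\le1+C\tau$ on $\mathbb S$.*

*Proof.* Put $M=U+5\|\cdot\|$ and $K=\{M\le1\}$, which lies between the balls of radii $1/9$ and $1$. By Lemma 1 and rounding, $K$ is within $\tau/18$ of a polytope $K'$ with at most $CN$ vertices, taken from a fixed grid of $O(\tau^{-q})$ points. Thus $(1-\tau/2)K\subset K'\subset(1+\tau/2)K$.

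Write each $z$ as a nonnegative combination of the vertices with the least coefficient sum, by a rule depending only on $K'$. This sum is at most $M(z)/(1-\tau/2)$. Normalizing the vertices gives an operator with $IM\le(1+2\tau)M$. Both claims follow, because $IP\ge P$ for every sublinear $P$. □

For such an operator and $z\in\mathbb S$, we have $\sum_u\theta_u\|u-z\|^2=2(\sum_u\theta_u-1)\le C\tau$. Increments are 2-Lipschitz, so on $\mathbb S$,
$$|\Delta-I\Delta|\le C\min(\|\Delta\|_\infty,\sqrt\tau),\qquad|\Delta-I\Delta|\le IU_\Delta-U_\Delta.\tag{5}$$

### B. Induction on Depth

Write $x\preceq y$ for $x\le Cy\log^C(2/\delta)$. We prove the following statement for every $L\ge0$.

**Claim.** *Let $0<\delta\le\frac12$ and $\delta^{-\alpha_1}\le N\le\delta^{-\alpha_2}$. There is a family $\mathfrak C$ of finite sets $\mathcal C\subset\mathcal N_L$, called codebooks, with*
$$\log|\mathcal C|\preceq N,\qquad\log|\mathfrak C|\preceq N^{-2\gamma_2}\delta^{-2},$$
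*such that, for every depth-$L$ feature map $h$ and every finitely supported measure on $E(h)$, some codebook covers at least half the mass within distance $\delta$.*

For $L=0$, one net of linear functions suffices. For $L\ge1$, fix $h$ and the measure, and use (3). Let $J$ be the least positive integer with $C_1J2^{-J}\le\delta$, for a large constant $C_1$. Put $\varepsilon=2^{-J}$ and $\tau=N^{-2/k}$, so that $J\preceq1$ and $\delta\preceq\varepsilon$. For $1\le j\le J$ and a large constant $C_2$, set
$$r_j=\lceil C_2Ja_jb_j\varepsilon^{-2}\rceil,\qquad N_j=\max\{t_j^{-\alpha_1},(r_jt_j^2)^{-\alpha_2/2}\}\le t_j^{-\alpha_2}.$$

**Step 1: approximate the neurons.** Apply the Claim at depth $L-1$ with parameters $(t_j,N_j)$ to $\sum_i\mu_i\delta_{\phi_i}$, and repeat on the uncovered part, $3J$ times in all. Let $\mathcal D_j$ be the union of the codebooks obtained. The indices left uncovered at some level have total mass at most $J2^{-3J}\le\varepsilon^2$. For these indices, set all $\Delta_{ij}=0$.

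For every other index, choose $\phi_{ij}\in\mathcal D_j$ within $t_j$ of $\phi_i$. Put $\phi_{i0}=0$ and $\Delta_{ij}=\sigma(\phi_{ij})-\sigma(\phi_{i,j-1})$. Then $\|\Delta_{ij}\|_\infty\le3t_j$. By Cauchy–Schwarz, each $\Phi$ is within $2\varepsilon$ of $\sum_j\Phi_j$, where $\Phi_j=\sum_i\mu_iy_i\Delta_{ij}$.

**Step 2: reduce the variance.** Fix $\Phi$. Let $I_j$ be given by Lemma 2 for $\sum_i\mu_iy_i^2U_{\Delta_{ij}}$, and put $R_{ij}=\Delta_{ij}-I_j\Delta_{ij}$. By (5), on $\mathbb S$,
$$|R_{ij}|\le Ca_j,\qquad\sum_i\mu_iy_i^2|R_{ij}|\le Cb_j.$$
Let $y_{ij}=y_i\mathbf 1\{|y_i|\le b_j/\varepsilon\}$. For $i\sim\mu$, the variable $y_{ij}R_{ij}(z)$ is bounded by $Ca_jb_j/\varepsilon$ and has second moment at most $Ca_jb_j$. Its mean differs from $(\Phi_j-I_j\Phi_j)(z)$ by at most $(\varepsilon/b_j)\sum_i\mu_iy_i^2|R_{ij}(z)|\le C\varepsilon$.

**Step 3: sample.** At level $j$, draw $r_j$ independent indices from $\mu$, and let $\widetilde\Phi_j$ be the sample average of $y_{ij}\Delta_{ij}$. Fix an $\varepsilon$-net $\Omega$ of $\mathbb S$ with $\log|\Omega|\le CJ$. By Bernstein's inequality and a union bound, with probability at least $1/2$,
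$$\Big|\Phi-\sum_j\big[\widetilde\Phi_j+I_j(\Phi_j-\widetilde\Phi_j)\big]\Big|\le CJ\varepsilon\quad\text{on }\Omega.\tag{6}$$
The sampling law does not depend on $\Phi$. Hence a single sample satisfies (6) for at least half the mass on $E(h)$.

**Step 4: build the codebook.** Given the list of sampled increments, the approximant in (6) is determined by the operators $I_j$, the sampled coefficients, and at most $CN$ node values per level. These numbers are $O(1/\varepsilon)$. Rounding them to multiples of $\varepsilon$ changes the approximant by $O(J\varepsilon)$. By (4) and $N\ge\delta^{-\alpha_1}$,
$$r_j\preceq1+N^{-3/k}\delta^{-2}\preceq N.$$
So the number of rounded approximants has logarithm $\preceq N$. For each one, select a member of $\mathcal N_L$ within $CJ\varepsilon$ of it on $\Omega$, if there is one. These members form a codebook that depends only on the list. By the Lipschitz property, it covers within $\delta$ every $\Phi$ satisfying (6), if $C_1$ is large.

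**Step 5: count the lists.** A list is specified by the sets $\mathcal D_j$ and by the two networks forming each sampled increment. We have $r_{j+1}\le r_j$ and $N_j^{1+2\gamma_2}\ge(r_jt_j^2)^{-1}$. Therefore
$$\log|\mathfrak C|\preceq\sum_j\big(N_j^{-2\gamma_2}t_j^{-2}+r_jN_j\big)\le2\sum_j\big(r_jt_j^{-\alpha_1}+r_j^{1-\alpha_2/2}t_j^{-\alpha_2}\big).$$
By (2) and (4), $r_jt_j^{-\alpha_1}\preceq\delta^{-\alpha_1}+N^{-2\gamma_2}\delta^{-2}$. Since $\alpha_2\ge1$, we also have $r_j^{1-\alpha_2/2}\le r_j^{\alpha_2/2}\preceq(t_j/\delta)^{\alpha_2}$. Finally, $N\le\delta^{-\alpha_2}$ gives $\delta^{-\alpha_1}\le\delta^{-\alpha_2}\le N^{-2\gamma_2}\delta^{-2}$. This proves the Claim.

Applying the Claim to point masses shows that the union of all codebooks is a $\delta$-net. Taking $N=\delta^{-\alpha_2}$ proves the proposition for $L\ge2$. For $L=1$, take $N=\delta^{-\alpha_1}$ and use fixed nets of linear functions as the $\mathcal D_j$. Then $\log|\mathcal D_j|\preceq1$, and the count in Step 5 becomes $\log|\mathfrak C|\preceq\sum_jr_j\preceq N$. □

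## Appendix B: Proof of Theorem 1

Here $\preceq$ hides a constant times a power of $\log N$.

**Lemma 3.** *Let $\mu$ be a probability measure on $\mathbb S$ consisting of $N\ge N_0(q,L)$ atoms. There is a probability measure $\mu'$ on at most $(1-c)N$ of these atoms with $\sup_{f\in\mathcal N_L}|\mu'(f)-\mu(f)|\preceq N^{-1/2-\gamma_L}$.*

*Proof.* Put $\tau=N^{-2/k}$ and $J=\lceil\log_2N\rceil$. For $1\le j\le J$, let $\mathcal M_j$ be a smallest $t_j$-net in $\mathcal N_{L-1}$, and let $\mathcal M_0=\{0\}$. Define
$$\mathcal A_j=\{\sigma(\phi)-\sigma(\phi'):\phi\in\mathcal M_j,\ \phi'\in\mathcal M_{j-1},\ \|\phi-\phi'\|_\infty\le3t_j\}.$$
For $L\ge2$, Proposition 1 gives $\log|\mathcal A_j|\preceq t_j^{-\alpha}$ with $\alpha=\alpha_{\min(L-1,2)}$. For $L=1$, $\log|\mathcal A_j|\preceq1$.

Call an atom light if its mass is at most $2/N$. There are at least $N/2$ light atoms. We select $T=\lfloor N/(4(q+2))\rfloor$ disjoint groups of $q+2$ light atoms, so at least $N/4$ light atoms are always unused. For a group $G$, define
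$$\mathrm{osc}_G(f)=\min_{\ell\text{ affine}}\max_{z\in G}|f(z)-\ell(z)|,\qquad\Gamma_G(U)=\sum_{z\in G}U(z)-U\Big(\sum_{z\in G}z\Big).$$
A sublinear $P$ has a linear minorant $\ell$ that agrees with it at $\sum_{z\in G}z$, and then $\Gamma_G(P)=\sum_{z\in G}(P-\ell)(z)$. It follows that $\mathrm{osc}_G(\Delta)\le\Gamma_G(U_\Delta)$. Note that $\Gamma_G$ is linear in its argument.

**Step 1: find one group.** Given a probability distribution $\pi$ on finitely many increments, put $U=\|\cdot\|+\mathbb E_\pi U_\Delta$. This is the support function of a convex set in the ball of radius 5. By Lemma 1, it is within $C\tau\|z\|$ of a maximum of at most $T$ linear functions. Some $q+2$ unused light atoms share a maximizing linear function. They form a group with $\Gamma_G(U)\le C_0\tau$, where $C_0=C_0(q)$.

Moreover, $\Gamma_G(\|\cdot\|)=\frac12\sum_{z\in G}\|z-u\|^2$ for some unit vector $u$. Hence
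$$\mathbb E_\pi\,\mathrm{osc}_G(\Delta)\le C_0\tau,\qquad\mathrm{diam}\,G\le C\sqrt\tau.\tag{7}$$

**Step 2: reweight.** Consider the pairs $(j,\Delta)$ with $\Delta\in\mathcal A_j$ and $3t_j\ge4C_0\tau$. Give them the weights
$$\omega_{j,\Delta}=\frac1{|\mathcal A_j|}\exp\Big(\sum_G\frac{\mathrm{osc}_G(\Delta)-4C_0\tau}{3t_j}\Big),$$
where the sum runs over the groups selected so far. Select the next group $G$ by Step 1, with $\pi$ proportional to these weights.

For $x,y\in[0,1]$ we have $e^{x-y}\le1+2x-y/2$. So by (7), the potential $\sum_{j,\Delta}3t_j\omega_{j,\Delta}$ increases by at most
$$\sum_{j,\Delta}\omega_{j,\Delta}\big(2\,\mathrm{osc}_G(\Delta)-2C_0\tau\big)\le0.$$
Initially the potential is at most 3. After $T$ rounds, every pair therefore satisfies
$$\sum_G\mathrm{osc}_G(\Delta)\le4C_0T\tau+3t_j\log(|\mathcal A_j|/t_j)\preceq N\tau.$$
The last step uses $t_j^{1-\alpha}\le C\tau^{1-\alpha}\le CN\tau$, by (2), or $N\tau\ge1$ if $L=1$. At every level, (7) also gives $\mathrm{osc}_G(\Delta)\le Ca_j$. Consequently, for all $j\le J$ and $\Delta\in\mathcal A_j$,
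$$\sum_G\mathrm{osc}_G(\Delta)^2\preceq Na_jb_j.\tag{8}$$

**Step 3: remove an atom from each group.** Each group has a nonzero affine dependence: $\sum_z\lambda_z=0$ and $\sum_z\lambda_zz=0$. The numbers $\zeta$ for which all masses $\mu(\{z\})+\zeta\lambda_z$ are nonnegative form a compact interval around zero. Choose an endpoint at random with mean zero, independently for each group. This gives a probability measure $\mu'$ with at most $N-T$ atoms.

The contribution of $G$ to $(\mu'-\mu)(\Delta)$ has mean zero and absolute value at most $C\,\mathrm{osc}_G(\Delta)/N$. Hoeffding's inequality, (8), (4) and (2) give
$$\mathbb E\max_{\Delta\in\mathcal A_j}|(\mu'-\mu)(\Delta)|\preceq\sqrt{a_jb_j\log(2|\mathcal A_j|)/N}\preceq N^{-1/2-\gamma_L}.$$
Each $\sigma(\phi)$ with $\phi\in\mathcal N_{L-1}$ is within $1/N$ of a sum of one increment from each level. Since $\gamma_L\le1/2$, summing over $j$ and using (3) proves the lemma. □

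To prove the theorem, we may assume $\mathbb E\|Z\|=1$ and $m\ge N_0$. By homogeneity, replace $p_z$ by the law of $Z/\|Z\|$ weighted by $\|Z\|$. Networks are 1-Lipschitz, so this measure can be replaced, with arbitrarily small error, by one on finitely many directions of support points. Apply Lemma 3 until at most $m$ atoms remain. The support sizes decrease geometrically, so the errors sum to at most $Cm^{-1/2-\gamma_L}\log^C(2m)$. Finally, absorb the weights into the points and pad with zero vectors. □

## Appendix C: Proof of Theorem 2

Bars over network classes denote closure in $\|\cdot\|_\infty$. Running two networks in parallel and using $f=\sigma(f)-\sigma(-f)$ gives
$$\mathcal N_L+\mathcal N_L\subset C\mathcal N_L,\qquad\mathcal N_L\subset2\mathcal N_{L+1}.\tag{9}$$
If all $\phi_i=\langle w_i,h\rangle\in E(h)$ use the *same* depth-$L$ feature map and $\sum_i|c_i|\le1$, then $\sum_ic_i\sigma(\phi_i)\in\mathcal N_{L+1}$. To see this, take the rows $\sqrt{|c_i|}\,w_i$.

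### A. Coordinates and Bumps

Write $z=(z',z_q)$ and $x(z)=(z'/z_q-x_0)/r_0\in\mathbb R^k$. The *lift* of a bounded continuous function $F$ on $\mathbb R^k$ is $F^\uparrow(z)=|z_q|F(x(z))$, with value zero when $z_q=0$. Lifts are continuous, even and homogeneous, and lifting commutes with $\sigma$. Define finite measures on $\mathbb R^k$ by $\bar p(F)=p_z(F^\uparrow)$ and $\bar\nu(F)=\nu(F^\uparrow)$.

By Assumption 1 and the Lebesgue density theorem, we can choose $x_0$, $r_0>0$ and $\rho_0>0$ as follows. The absolutely continuous part of $\bar p$ has density at least $\rho_0$ on $[-3,3]^k$, outside a set of volume at most $1/2$. This exceptional set occupies at most $1/16$ of $Q=[-1,1]^k$.

A compactly supported piecewise linear function of one coordinate equals $\frac12\sum_lj_l|x_i-b_l|$, where $j_l$ is its slope jump at the knot $b_l$. Its lift is therefore a sum $\frac12\sum_lj_l|\langle v_l,z\rangle|$, with $v_l$ bounded when the knots are bounded.

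For a power of two $A$, divide $Q$ into $A^k$ equal cells. A *bump system of order $A$* consists of continuous functions $\Psi_S:\mathbb R^k\to[0,1]$, each vanishing outside the interior of its cell $S$. Its *defect* is the fraction of $Q$ on which $\sum_S\Psi_S\ne1$. Write
$$\mathrm{Box}(\Psi)=\Big\{\sum_S\beta_S\Psi_S:|\beta_S|\le1\Big\}.$$
Scaled copies of a suitable fixed smooth bump give the *smooth system*, with defect at most $1/8$.

For a power of two $B\ge A$, divide $[-1,1]$ into $B$ equal intervals. Let $H_j$ be the trapezoid supported on the $j$th interval that equals 1 on its middle fraction $1-\frac1{8k}$. The *refinement* of $\Psi$ has order $B$ and bumps
$$\Psi'_a(x)=\Psi_S(x)\prod_{i=1}^kH_{a_i}(x_i),$$
where $S$ contains the fine cell $a\in\{1,\dots,B\}^k$. Refinement increases the defect by at most $1/8$.

For signs $\xi\in\{\pm1\}^{k\times B}$, put $\kappa_i^\xi(x)=\sum_j\xi_{ij}H_j(x_i)$. Define
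$$\mathcal T=\Big\{\psi+\sum_{i=1}^k\kappa_i^\xi-b:\ \psi\in\mathrm{Box}(\Psi),\ \xi\in\{\pm1\}^{k\times B},\ 0\le b\le q\Big\}.$$
Its members are bounded by $2q$.

### B. The Effect of One More Layer

**Lemma 4.** *For each $F\in\mathrm{Box}(\Psi')$, there is a signed measure $\vartheta$ on $\mathcal T$ of total variation at most $C(B/A)^{k/2}$ such that*
$$F=\int\sigma(\phi+\chi)\,d\vartheta(\phi)$$
*on $\mathbb R^k$, for every function $\chi$ that vanishes on $Q$.*

*Proof.* Write $F=\sum_a\beta_a\Psi'_a$ and $\xi_a=\prod_i\xi_{i,a_i}$, and let $\xi$ be uniform. Applying Khintchine's and Minkowski's inequalities to each of the $k$ rows of signs gives
$$\mathbb E\Big|\sum_{a\subset S}u_a\xi_a\Big|\ge2^{-k/2}\|u\|.$$
The left side is the support function of the compact convex set $\{(\mathbb E[w(\xi)\xi_a])_{a\subset S}:|w|\le1\}$. This set therefore contains the ball of radius $2^{-k/2}$. Each $S$ contains $(B/A)^k$ fine cells, so there is $w_S$ with $|w_S|\le1$ and $\mathbb E[w_S\xi_a]=(2B/A)^{-k/2}\beta_a$ for all $a\subset S$. With $\psi_\xi=\sum_Sw_S(\xi)\Psi_S$, we obtain
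$$F=(2B/A)^{k/2}\,\mathbb E\Big[\psi_\xi\prod_{i=1}^k\kappa_i^\xi\Big].$$

For $y_0,\dots,y_k\in[-1,1]$, we have
$$\prod_{i=0}^ky_i=\frac1{2^k(k-1)!}\sum_{e\in\{\pm1\}^{k+1}}\Big(\prod_{i=0}^ke_i\Big)\int_0^qb^{k-1}\sigma(\langle e,y\rangle-b)\,db.$$
Indeed, the integral equals $\sigma(\langle e,y\rangle)^{k+1}/(k(k+1))$, and pairing $e$ with $-e$ gives the polarization identity.

Substituting $y_0=\psi_\xi$ and $y_i=\kappa_i^\xi$ defines $\vartheta$ and proves the formula on $Q$. Outside $Q$, both $F$ and $\psi_\xi$ vanish. There the terms with $e_0=1$ and $e_0=-1$ cancel, whatever $\chi$ is. □

For $L\in\{1,2\}$, let $A_L(B)$ be the largest power of two $A$ with $A^{k/\alpha_L}\le B^2$. By (2), this $A$ satisfies $A\le B$ and
$$B^{-2}(A/B)^{k/2}\asymp B^{-2+\alpha_L-k/2}=B^{-k(1/2+\gamma_{L+1})}.\tag{10}$$

**Lemma 5.** *For $L\in\{1,2\}$ and every power of two $A$, there is a bump system $\Psi$ of order $A$ and defect at most $1/4$ such that $cA^{-k/\alpha_L}\,\mathrm{Box}(\Psi)^\uparrow\subset\overline{\mathcal N_L}$.*

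*Proof.* **Case $L=1$.** Take the smooth system. For $\psi\in\mathrm{Box}(\Psi)$, the derivatives of $\psi^\uparrow$ of order $r$ on $\mathbb S$ are $O(A^r)$. By interpolation, its Sobolev norm of order $(k+3)/2=k/\alpha_1$ is $O(A^{k/\alpha_1})$.

The cosine transform $u\mapsto\int_{\mathbb S}u(v)|\langle v,\cdot\rangle|\,dv$ multiplies spherical harmonics of even degree $j$ by a number of absolute value $\asymp(1+j)^{-(k+3)/2}$; see [9] and [12, Appendix D]. Hence
$$\psi^\uparrow(z)=\int u(v)|\langle v,z\rangle|\,d\varpi(v),\tag{11}$$
where $\varpi$ is surface measure and $\|u\|_{L^2(\varpi)}\le CA^{k/\alpha_1}$.

Partition the support of $\varpi$ into small sets $X_l$, and pick $v_l\in X_l$. Use the features $c\sqrt{\varpi(X_l)}\,\sigma(\pm\langle v_l,z\rangle)$, with output weights proportional to $\varpi(X_l)^{-1/2}\int_{X_l}u\,d\varpi$. These networks approximate (11) uniformly, and their output weights have norm at most $C\|u\|_{L^2(\varpi)}$. This proves the case $L=1$. The feature map does not depend on $u$.

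**Case $L=2$.** To obtain a system of order $B$, refine the smooth system of order $A=A_1(B)$. Enlarge $\varpi$ by a unit mass at the $q$th basis vector, and by a mass $1/B$ at each of the $O(B)$ vectors representing the knots of the $H_j(x_i)$. Its total mass and support remain bounded.

The slope jumps of $\kappa_i^\xi$ are $O(B)$. So every member of $\mathcal T^\uparrow$ has the form (11) with this one measure and $\|u\|_{L^2(\varpi)}\le CB^2$. Thus $cB^{-2}\mathcal T^\uparrow$ is approximated to any accuracy within a single set $E(h)$ of depth one. Lemma 4 with $\chi=0$ and the remark after (9) give
$$cB^{-2}(A/B)^{k/2}\,\mathrm{Box}(\Psi')^\uparrow\subset\overline{\mathcal N_2}.$$
By (10), the factor is of order $B^{-k/\alpha_2}$. □

### C. A Network That the Pool Integrates Badly

**Lemma 6.** *Let $L\in\{1,2\}$. For every pool of $m$ points, there is a continuous $\phi$ on $\mathbb R^k$ such that $|\phi|\le C$, $\phi^\uparrow\in C\overline{\mathcal N_L}$, $\pm\phi\ge0$ wherever $\pm x_1\in[2,3]$, and*
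$$|(\bar p-\bar\nu)(\sigma(\phi))|\ge c\,m^{-1/2-\gamma_{L+1}}.$$

*Proof.* Let $B$ be the least power of two with $B^k\ge16m$. Take the system of Lemma 5 of order $A=A_L(B)$, and refine it to order $B$. Let $F$ be the sum of the refined bumps whose open cells contain no atom of $\bar\nu$. Then $\bar\nu(F)=0$, while
$$\bar p(F)\ge\rho_02^k\big(1-\tfrac38-\tfrac1{16}-\tfrac1{16}\big)=\rho_02^{k-1}.$$

Fix a compactly supported piecewise linear function $\chi$ of $x_1$ that vanishes on $[-1,1]$ and equals $\pm2q$ when $\pm x_1\in[2,3]$. By Lemma 4, some $\phi_0\in\mathcal T$ satisfies
$$|(\bar p-\bar\nu)(\sigma(\phi_0+\chi))|\ge c(A/B)^{k/2}.$$
Put $\phi=B^{-2}(\phi_0+\chi)$. It is bounded and has the required signs, and (10) gives the lower bound. The absolute slope jumps of each $\kappa_i^\xi$ sum to $O(B^2)$. Hence Lemma 5 and (9) give $\phi^\uparrow\in C\overline{\mathcal N_L}$. □

For $L\ge2$, apply Lemma 6 at depth $\min(L-1,2)$. Since $c\,\sigma(\phi^\uparrow)\in\overline{\mathcal N_L}$, Theorem 2 follows. For $L=1$, form $F$ as above from the smooth system of order $B$, and use $cB^{-k/\alpha_1}F^\uparrow\in\overline{\mathcal N_1}$. □

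## Appendix D: Proof of Theorem 3

Our targets and generators take values on the first coordinate axis, which we identify with $\mathbb R$. Every member of $\mathcal N_{s-1}$ is then a generator. On this axis, each discriminator is a linear combination of $\sigma(x)$ and $\sigma(-x)$. So two distributions that agree on these two means are at distance zero. Since $\pm\sigma(x)\in\mathcal F$, their distance is always at least the difference between their means of $\sigma(x)$.

Let $\Lambda_\pm$ be tent functions of $x_1$ of height one, supported where $\pm x_1\in[2,3]$. Then $\bar p(\Lambda_\pm)>0$.

**Case 1: $\bar\nu(F)/\bar p(F)\notin[\frac12,2]$ for some $F\in\{1,\Lambda_+,\Lambda_-\}$.**

Choose a small constant $\beta_0$ with $\beta_0F^\uparrow\in\mathcal N_{s-1}$ and $\beta_0\bar p(F)\le1$. Let the target be the point mass at $a=\beta_0\min\{\bar\nu(F),\bar p(F)\}$. The generator $aF^\uparrow/\bar p(F)$ shows that the approximation error is zero.

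If $\bar\nu(F)<\bar p(F)/2$, take $\widehat g=\beta_0F^\uparrow$. Otherwise, take $\widehat g=aF^\uparrow/\bar\nu(F)$. In both cases the training loss is zero and $\mathrm{Err}(\widehat g)\ge\beta_0\bar p(F)/2$, a positive constant.

**Case 2: all three ratios lie in $[\frac12,2]$.**

Let the target be uniform on $\{-\lambda,\lambda\}$, for a small constant $\lambda$. The generator
$$\frac\lambda2\Big(\frac{\Lambda_+}{\bar p(\Lambda_+)}-\frac{\Lambda_-}{\bar p(\Lambda_-)}\Big)^\uparrow$$
shows that the approximation error is zero. Let $n_\pm$ count the samples equal to $\pm\lambda$, and put $\varrho=\bar p(\Lambda_+)/\bar\nu(\Lambda_+)\in[\frac12,2]$.

Each value of $n_+$ has probability at most $n^{-1/2}$. Together with Hoeffding's inequality and $n\ge100$, this shows that with probability at least $3/4$,
$$n_\pm\ge n/4,\qquad|n_+-n/(2\varrho)|\ge\sqrt n/20.\tag{12}$$
Assume (12). Apply Lemma 6 at depth $\min(s-1,2)$ to the pool with points $\varrho z_i$. The resulting $\phi$ satisfies
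$$|(\bar p-\varrho\bar\nu)(\sigma(\phi))|\ge c\,m^{-1/2-\gamma_s}.\tag{13}$$

For $\theta\in\{0,\theta_0\}$, define
$$g_\theta=(\theta\phi+\beta_+\Lambda_+-\beta_-\Lambda_-)^\uparrow,\qquad\beta_\pm=\frac{\lambda n_\pm/n-\theta\,\bar\nu(\sigma(\pm\phi))}{\bar\nu(\Lambda_\pm)}.$$
We have $\bar\nu(|\phi|)\le C\bar\nu(1)\le C$. Taking $\theta_0$ to be a small constant multiple of $\lambda$ therefore ensures $0<\beta_\pm\le C\lambda$. By (9), $g_\theta\in\frac12\overline{\mathcal N_{s-1}}$ if $\lambda$ is small. The sign condition in Lemma 6 gives
$$\sigma(\pm g_\theta)=\big(\theta\sigma(\pm\phi)+\beta_\pm\Lambda_\pm\big)^\uparrow.\tag{14}$$
Hence $\nu(\sigma(\pm g_\theta))=\lambda n_\pm/n$, so both generators have zero training loss. Under the true latent distribution,
$$p_z(\sigma(g_\theta))=\varrho\lambda n_+/n+\theta\,(\bar p-\varrho\bar\nu)(\sigma(\phi)),$$
whereas $p_x(\sigma)=\lambda/2$. By (12), $g_0$ has error at least $cn^{-1/2}$. By (13), at least one of $g_0$ and $g_{\theta_0}$ has error at least $cm^{-1/2-\gamma_s}$. The worse of the two satisfies the claimed bound.

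It remains to make the width finite. Replace $\phi^\uparrow$ by a member of $C\mathcal N_{s-1}$ within $\eta$ of it. By (14), the original map
$$(\beta_+,\beta_-)\mapsto\big(\nu(\sigma(g_\theta)),\nu(\sigma(-g_\theta))\big)$$
is affine and invertible on the positive quadrant. The new map is continuous and differs from it uniformly by $O(\eta)$. By Brouwer's fixed point theorem, a change of $O(\eta)$ in $\beta_\pm$ restores zero training loss. We may choose $\eta$ after the pool and the sample. For small $\eta$, the resulting network lies in $\mathcal N_{s-1}$ and retains at least half of the error. □
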